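# A SHORT PROOF OF THE MEAN-SQUARE-ERROR BOUND FOR PROXIMAL DIFFUSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Vlaski and Sayed showed that stochastic proximal diffusion with step-size $\mu$ and suitably scaled Lipschitz regularizers has steady-state mean-square error $O(\mu)$. Their argument constructs a fixed point of the noiseless algorithm, bounds its bias through a Jordan decomposition, and then bounds the fluctuations around it. We prove the theorem under the same assumptions with a single scalar recursion. Each agent is compared with a reference point at distance $O(\mu)$ from the minimizer, chosen so that the local gradients at the minimizer cancel exactly in the combination step. These points exist because the row space of a matrix is the orthogonal complement of its null space. The rest is the usual one-step estimate for a single stochastic-gradient learner. The resulting bound is explicit and holds for a range of step-sizes that does not depend on the network.

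***Index Terms***— Diffusion strategy, proximal operator, gradient noise, mean-square error, Poisson equation.

## 1. INTRODUCTION AND RELATED WORK

Let $N$ agents be linked by a strongly-connected network, and let agent $k$ have access to noisy gradients of a risk $J_k:\mathbb{R}^M\to\mathbb{R}$. In a diffusion strategy [1], each agent alternates between a local update and an average over its neighbors. The weight that agent $k$ gives to agent $\ell$ is $a_{\ell k}$, where

$$a_{\ell k}\ge 0,\qquad \sum_{\ell=1}^N a_{\ell k}=1. \tag{1}$$

The matrix $A=[a_{\ell k}]$ need not be symmetric or doubly stochastic. By the Perron-Frobenius theorem [2], strong connectivity implies that

$$\mathrm{null}(I_N-A)=\mathrm{span}\{p\} \tag{2}$$

for a vector $p$ whose entries are positive and sum to one. The agents seek

$$w^o=\arg\min_w\sum_{k=1}^N p_kJ_k(w). \tag{3}$$

Boldface symbols are random, and $\|\cdot\|$ is the Euclidean norm.

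### 1.1. Regularized Costs

Vlaski and Sayed [3] add to each risk a convex, possibly non-differentiable, regularizer

$$R_k(w)\triangleq\delta\mu^\nu R_k^{\mathrm{org}}(w),\qquad \delta,\nu\ge0, \tag{4}$$

and handle it with a proximal step. Their main result [3, Theorem 2] is that, for $\nu\ge1/2$ and small $\mu$, the iterates of every agent satisfy

$$\limsup_{i\to\infty}\mathbb{E}\|w^o-\boldsymbol{w}_{k,i}\|^2=O(\mu). \tag{5}$$

Their argument extends that of Chen and Sayed [4] and has three stages. Banach's theorem first supplies a fixed point of the noiseless recursion. The bias of this point is then bounded using a Jordan decomposition of $A$ and block estimates for the inverse of a nearly singular $MN\times MN$ matrix [1, Lemma 9.4]. Finally, a mean-square recursion controls the distance from the iterates to the fixed point.

For smooth costs, the bias stage is shortened in [5]. The simplest complete treatment we know is that of Larsson and Michelusi [6], which keeps the three stages and assumes symmetric weights and differentiable costs. Versini, Mangold, and Dieuleveut [7] sharpen this analysis to first-order expansions, again for symmetric weights. A second approach couples a recursion for the network centroid with one for the disagreement among agents [8, 9]. In [9], it covers more general costs and regularizers for a smoothed variant of the algorithm.

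The proof given here has no fixed-point stage, no separate bias analysis, and no disagreement recursion. It uses nothing about $A$ beyond (1) and (2).

The closest precedent for the method is the analysis of random reshuffling by Mishchenko, Khaled, and Richtárik [10], who compare the iterates of a single learner with shifted copies of the minimizer. Our reference points extend theirs from a cycle to an arbitrary network. The shifts solve a Poisson equation, a classical device in stochastic approximation [11], and a similar solvability argument produces the optimal dual variable in the analysis of EXTRA [12]. For symmetric weights, the same shifts appear in [7, Proposition 3.6] as the leading disagreement term of the fixed point. Our contribution is to construct the shifts first and center the stochastic recursion on them, so that the fixed point is never needed. We have not seen this done for diffusion.

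## 2. PROXIMAL DIFFUSION STRATEGY

With the proximal operator

$$\mathrm{prox}_{\mu R_k}(x)\triangleq\arg\min_y\Big(R_k(y)+\frac{1}{2\mu}\|x-y\|^2\Big), \tag{6}$$

the strategy of [3] reads, for $i\ge1$,

$$\boldsymbol{\phi}_{k,i}=\mathrm{prox}_{\mu R_k}\big(\boldsymbol{w}_{k,i-1}-\mu\nabla J_k(\boldsymbol{w}_{k,i-1})-\mu\boldsymbol{s}_{k,i}\big), \tag{7a}$$

$$\boldsymbol{w}_{k,i}=\sum_{\ell=1}^N a_{\ell k}\boldsymbol{\phi}_{\ell,i}. \tag{7b}$$

Here $\boldsymbol{s}_{k,i}$ is the gradient noise, that is, the approximate gradient minus the true one. The initial iterates may be deterministic, or random with finite second moments.

The analysis proceeds as follows:

- Section 3 constructs the reference points.
- Section 4.1 bounds the effect of one local update (7a).
- Section 4.2 averages this bound through (7b) and obtains (5).

We work under the hypotheses of [3], namely its Assumptions 1 and 2 and its condition (27).

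**Assumption 1** (Bounded Hessian). *For all $k$ and $w$, we have $0<\lambda_{\min}I_M\le\nabla^2J_k(w)\le\lambda_{\max}I_M$.*

**Assumption 2** (Gradient Noise). *Let $\boldsymbol{\mathcal F}_{i-1}$ be generated by the iterates of all agents up to time $i-1$. There are constants $\beta^2,\sigma_s^2\ge0$ such that, for all $k$ and $i$,*

$$\mathbb{E}[\boldsymbol{s}_{k,i}\,|\,\boldsymbol{\mathcal F}_{i-1}]=0,\qquad \mathbb{E}[\|\boldsymbol{s}_{k,i}\|^2\,|\,\boldsymbol{\mathcal F}_{i-1}]\le\beta^2\|\boldsymbol{w}_{k,i-1}\|^2+\sigma_s^2. \tag{8}$$

**Assumption 3** (Bounded Subgradients). *Each $R_k^{\mathrm{org}}:\mathbb{R}^M\to\mathbb{R}$ is convex, and all its subgradients have norm at most a constant $\eta$.*

Assumption 1 is used through its standard consequences

$$(x-y)^{\mathsf T}\big(\nabla J_k(x)-\nabla J_k(y)\big)\ge\lambda_{\min}\|x-y\|^2, \tag{9a}$$

$$\|\nabla J_k(x)-\nabla J_k(y)\|\le\lambda_{\max}\|x-y\|. \tag{9b}$$

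The optimality condition for (6) says that the minimizer $y$ satisfies $(x-y)/\mu\in\partial R_k(y)$. By Assumption 3, step (7a) can therefore be written as

$$\boldsymbol{\phi}_{k,i}=\boldsymbol{w}_{k,i-1}-\mu\big(\nabla J_k(\boldsymbol{w}_{k,i-1})+\boldsymbol{s}_{k,i}+\boldsymbol{r}_{k,i}\big),\qquad\|\boldsymbol{r}_{k,i}\|\le\delta\mu^\nu\eta. \tag{10}$$

## 3. SHIFTED REPRESENTATION OF PROXIMAL DIFFUSION

Let $g_k\triangleq\nabla J_k(w^o)$. By (3), we have $\sum_kp_kg_k=0$, but the individual $g_k$ need not be small. An agent-by-agent comparison with $w^o$ would treat them as perturbations and give only an $O(1)$ bound. The following shift removes them.

**Lemma 1** (Shift Vectors). *There exist $z_1,\ldots,z_N\in\mathbb{R}^M$, independent of $\mu$, such that*

$$z_k=\sum_{\ell=1}^Na_{\ell k}(z_\ell-g_\ell)\qquad\text{for all }k. \tag{11}$$

*Proof.* Let $Z$ and $G$ be the matrices with columns $z_k$ and $g_k$. Then (11) reads $Z(I_N-A)=-GA$. By (2), the row space of $I_N-A$ consists of all vectors orthogonal to $p$. It contains every row of $-GA$, because $GAp=Gp=0$. Hence a solution $Z$ exists. □

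**Definition 1** (Reference Points). Fix one solution of (11) and set

$$c_k\triangleq w^o+\mu z_k,\qquad \zeta\triangleq\max_k\|z_k\|. \tag{12}$$

By (1) and (11), we have $c_k=\sum_\ell a_{\ell k}(c_\ell-\mu g_\ell)$. Subtracting this from (7b) gives

$$\boldsymbol{w}_{k,i}-c_k=\sum_{\ell=1}^Na_{\ell k}\big(\boldsymbol{\phi}_{\ell,i}-c_\ell+\mu g_\ell\big). \tag{13}$$

The term $\mu g_\ell$ will cancel the troublesome part of the gradient step in $\boldsymbol{\phi}_{\ell,i}$.

## 4. MAIN RESULTS

We allow any step-size in the stability range of [3, Eq. (47)],

$$0<\mu<\frac{2\lambda_{\min}}{\lambda_{\max}^2+2\beta^2}, \tag{14}$$

and write

$$\begin{aligned}
\kappa&\triangleq\lambda_{\min}-\tfrac{\mu}{2}\big(\lambda_{\max}^2+2\beta^2\big),\\
b&\triangleq\mu\lambda_{\max}\zeta+\delta\mu^\nu\eta,\\
d&\triangleq2\beta^2\big(\|w^o\|+\mu\zeta\big)^2+\sigma_s^2.
\end{aligned} \tag{15}$$

Note that $0<\mu\kappa\le1/2$. The lower bound is (14), and the upper bound follows from $1-2\mu\kappa\ge(1-\mu\lambda_{\min})^2$.

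### 4.1. Analysis of the Local Update

**Lemma 2** (One-Step Bound). *Under Assumptions 1–3 and (14), if $\mathbb{E}\|\boldsymbol{w}_{k,i-1}\|^2<\infty$, then*

$$\mathbb{E}\|\boldsymbol{\phi}_{k,i}-c_k+\mu g_k\|^2\le(1-\mu\kappa)\,\mathbb{E}\|\boldsymbol{w}_{k,i-1}-c_k\|^2+2\mu^2d+\frac{\mu b^2}{\kappa}. \tag{16}$$

*Proof.* Put

$$\boldsymbol{e}=\boldsymbol{w}_{k,i-1}-c_k,\qquad \boldsymbol{h}=\nabla J_k(\boldsymbol{w}_{k,i-1})-\nabla J_k(c_k),\qquad \boldsymbol{u}=\nabla J_k(c_k)-g_k+\boldsymbol{r}_{k,i}.$$

By (10), (9b), and $\|c_k-w^o\|\le\mu\zeta$,

$$\boldsymbol{\phi}_{k,i}-c_k+\mu g_k=(\boldsymbol{e}-\mu\boldsymbol{h}-\mu\boldsymbol{s}_{k,i})-\mu\boldsymbol{u},\qquad\|\boldsymbol{u}\|\le b. \tag{17}$$

The vector $\boldsymbol{e}-\mu\boldsymbol{h}$ is square-integrable and $\boldsymbol{\mathcal F}_{i-1}$-measurable. By (8), its inner product with $\boldsymbol{s}_{k,i}$ has zero mean, and $\mathbb{E}\|\boldsymbol{s}_{k,i}\|^2\le2\beta^2\mathbb{E}\|\boldsymbol{e}\|^2+d$. Expanding the square and using (9a)–(9b), we get

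$$\begin{aligned}
\mathbb{E}\|\boldsymbol{e}-\mu\boldsymbol{h}-\mu\boldsymbol{s}_{k,i}\|^2
&=\mathbb{E}\big[\|\boldsymbol{e}\|^2-2\mu\,\boldsymbol{e}^{\mathsf T}\boldsymbol{h}+\mu^2\|\boldsymbol{h}\|^2+\mu^2\|\boldsymbol{s}_{k,i}\|^2\big]\\
&\le\big(1-2\mu\lambda_{\min}+\mu^2\lambda_{\max}^2+2\mu^2\beta^2\big)\mathbb{E}\|\boldsymbol{e}\|^2+\mu^2d\\
&=(1-2\mu\kappa)\,\mathbb{E}\|\boldsymbol{e}\|^2+\mu^2d.
\end{aligned} \tag{18}$$

Now apply the convexity inequality $\|x+y\|^2\le\|x\|^2/(1-t)+\|y\|^2/t$ to (17), with $t=\mu\kappa$. It holds for every realization, so the dependence of $\boldsymbol{u}$ on the noise does not matter. This gives

$$\mathbb{E}\|\boldsymbol{\phi}_{k,i}-c_k+\mu g_k\|^2\le\frac{1-2t}{1-t}\,\mathbb{E}\|\boldsymbol{e}\|^2+\frac{\mu^2d}{1-t}+\frac{\mu^2b^2}{t}. \tag{19}$$

Since $1-2t\le(1-t)^2$ and $1-t\ge1/2$, inequality (16) follows. □

### 4.2. Steady-State Error of the Network

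**Theorem 1.** *Under Assumptions 1–3 and (14), for all $\delta,\nu\ge0$ and every agent $k$,*

$$\limsup_{i\to\infty}\mathbb{E}\|w^o-\boldsymbol{w}_{k,i}\|^2\le\frac{4\mu d}{\kappa}+\frac{2b^2}{\kappa^2}+2\mu^2\zeta^2. \tag{20}$$

*As $\mu\to0$, the right-hand side is $O(\mu)+O(\mu^{2\nu})$. In particular, (5) holds whenever $\nu\ge1/2$.*

*Proof.* Let $V_i\triangleq\max_k\mathbb{E}\|\boldsymbol{w}_{k,i}-c_k\|^2$, so that $V_0<\infty$. The right-hand side of (13) is a convex combination. Jensen's inequality and Lemma 2 therefore show, by induction, that every $V_i$ is finite and that

$$V_i\le(1-\mu\kappa)V_{i-1}+2\mu^2d+\frac{\mu b^2}{\kappa}. \tag{21}$$

Summing the geometric series gives

$$V_i\le(1-\mu\kappa)^iV_0+\frac{2\mu d}{\kappa}+\frac{b^2}{\kappa^2}. \tag{22}$$

Since $\mathbb{E}\|w^o-\boldsymbol{w}_{k,i}\|^2\le2V_i+2\mu^2\zeta^2$, this proves (20). Finally, $\zeta$ does not depend on $\mu$, so (15) gives $\kappa\to\lambda_{\min}$, $d=O(1)$, and $b^2=O(\mu^2)+O(\mu^{2\nu})$ as $\mu\to0$. □

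This completes the proof of [3, Theorem 2]. The bias estimate [3, Theorem 1], which is an ingredient of the original argument, now follows as a special case.

**Corollary 1** (Bias). *Any fixed point $\{w_{k,\infty}\}$ of (7a)–(7b) with exact gradients satisfies*

$$\|w^o-w_{k,\infty}\|^2\le O(\mu^{2\nu})+O(\mu^2). \tag{23}$$

*Proof.* Start the noiseless recursion at the fixed point and apply (20) with $\beta=\sigma_s=0$, so that $d=0$. □

## 5. ANALYTICAL EXAMPLE

A scalar example shows that neither the order $O(\mu)$ nor the threshold $\nu=1/2$ can be improved. Take $N=M=1$, $J_1(w)=w^2/2$, and $R_1^{\mathrm{org}}(w)=w$, so that $w^o=0$. Let the noise samples be independent, with mean zero and variance $\sigma_s^2>0$, and let $\delta>0$. Starting from $\boldsymbol{w}_0=0$, the algorithm is

$$\boldsymbol{w}_i=(1-\mu)\boldsymbol{w}_{i-1}-\mu\boldsymbol{s}_i-\delta\mu^{1+\nu}. \tag{24}$$

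For $0<\mu<2$, the mean of $\boldsymbol{w}_i$ tends to $-\delta\mu^\nu$ and its variance tends to $\mu\sigma_s^2/(2-\mu)$. Hence

$$\lim_{i\to\infty}\mathbb{E}|w^o-\boldsymbol{w}_i|^2=\frac{\mu\sigma_s^2}{2-\mu}+\delta^2\mu^{2\nu}, \tag{25}$$

which attains both orders in Theorem 1.
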